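# Optimal Random Conic Pursuit for General Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Conic Pursuit approaches a semidefinite program (SDP) by sampling rank one matrices whose mean is the current iterate and optimizing over the cone that they span with it. Its behavior under constraints and its dependence on the dimension $d$ have remained open. We show that a batched form of the method solves any convex SDP to accuracy $\epsilon$ from $O(d^{5/2}\log(R/\epsilon))$ samples, where $R$ bounds the size of a solution relative to a positive definite feasible starting point. No smoothness or nondegeneracy is needed, and equality constraints are allowed. For a linear SDP with $k$ constraints, each step is a linear program in roughly $k$ variables. We prove a matching lower bound of $\Omega(d^{5/2}\log(1/\epsilon))$ for every method that samples from its own feasible iterates. With few constraints, a purely greedy variant needs only about $d^2+kd$ samples. The original algorithm, by contrast, can need exponentially many iterations.

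## 1 Introduction

Algorithms for semidefinite programming usually consult the problem data to learn where the positive semidefinite (PSD) cone allows them to move. Interior point methods solve a Newton system, and conditional gradient and cutting plane methods compute an eigenvector.

Kleiner, Rahimi and Jordan [14] proposed to sample instead. Their algorithm, Random Conic Pursuit, draws $x\sim\mathcal N(0,\Sigma)$ with $\Sigma$ close to the iterate $X$ and moves to the best feasible combination of $X$ and $xx^\top$. They stated an $O(1/t)$ rate for smooth unconstrained problems and raised several concerns. The constant might depend very badly on $d$. Constraints might trap the iterates, or bring in condition numbers. General equality constraints and high accuracy seemed out of reach.

Here we determine what this kind of sampling can achieve. The problem is

$$\min_{X\succeq0} f(X)\quad\text{s.t.}\quad g_j(X)\le0,\qquad j=1,\dots,k,\tag{1}$$

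where $f$ and the $g_j$ are continuous convex functions on the $d\times d$ PSD cone, $d\ge2$. Linear equalities are written as pairs of inequalities. We change the algorithm in two ways: it samples a batch of rank one matrices and caps their weights, and it adds a linear reward for each sample to the objective. The resulting method converges linearly, with a polynomial dependence on $d$ (Theorem 1). Its worst-case sample count, $d^{5/2}$ per digit of accuracy, is optimal up to a constant factor (Theorem 2).

Two further results complete the picture. For linear SDPs with few constraints, the exponent drops to 2 and the reward can be omitted (Theorem 3). Some change to the original algorithm is necessary, since the rate stated in [14] fails for every $d\ge4$ (Theorem 4).

Throughout, we count samples and iterations and assume that subproblems are solved exactly. We do not improve on the arithmetic cost of the fastest interior point methods.

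## 2 Batched Conic Pursuit

Suppose that a feasible $X_0\succ0$ is known. After the substitution $X\mapsto X_0^{1/2}XX_0^{1/2}$ and a rescaling of $f$, we may assume that

$$I\text{ is feasible},\qquad f(I)-f(X^*)\le1,\qquad \operatorname{tr}X^*\le R,$$

for an optimal $X^*$ and a known $R\ge d$. Thus accuracy is measured relative to a bound on the initial error. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_F,\|\cdot\|,\|\cdot\|_*$ for the Frobenius, operator and nuclear norms.

The batch size depends on how many linear measurements of $X$ matter locally. We say that (1) has *type $(m,\Lambda)$*, with $m\ge1$, if each feasible $X$ has a subspace $\mathcal L_X$ of dimension at most $m$ such that

$$f(Y)\le f(W)+\Lambda\frac{\|Y-X\|_*^2}{R^2},\qquad g_j(Y)\le g_j(W)+\Lambda\frac{\|Y-X\|_*^2}{R^2}\,|g_j(I)|\tag{2}$$

whenever $Y,W\succeq0$ and $Y-W\perp\mathcal L_X$. There are three main cases.

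- **Arbitrary convex problems** have type $(d(d+1)/2,\,0)$.
- **Problems that depend on $X$ through $m$ linear functionals** have type $(m,0)$. For linear SDPs, $m\le k+1$.
- **Smooth problems** have type $(k+1,\Lambda)$ if the non-affine constraints are strict at $I$. Take $\mathcal L_X$ to be the span of the gradients at $X$. If the gradients have Lipschitz constants $L_f$ and $L_j$, then $\Lambda=\frac{R^2}2\max\{L_f,\,L_j/|g_j(I)|\}$, with $j$ ranging over the non-affine constraints.

---

**Algorithm 1: Batched Conic Pursuit** ($c_0$ is a small absolute constant)

**Input:** a problem (1) of type $(m,\Lambda)$, the bound $R$, a batch size $s$, an accuracy $\epsilon$

Set $X\leftarrow I$, $\tau\leftarrow1/16$, $\lambda\leftarrow1$. While $\tau<2d/\epsilon$:

1. Set $\gamma\leftarrow c_0/\big(1+d^2/s+\Lambda(d+\tau)\big)$ and $\theta\leftarrow c_0\gamma/\sqrt d$.
2. Draw $z_1,\dots,z_s\sim\mathcal N(0,I)$. Put $x_i=X^{1/2}z_i$ and $X(w)=X+\frac\gamma s\sum_iw_i(x_ix_i^\top-X)$.
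3. Replace $X$ by $X(\hat w)$, where $\hat w$ solves
$$\min_{w\in[0,1]^s}\ \tau f(X(w))+\lambda\operatorname{tr}X(w)-\frac\gamma s\sum_iw_i(|z_i|^2-d)\quad\text{s.t.}\quad g_j(X(w))\le0,\ \ \operatorname{tr}X(w)\le R.\tag{3}$$
4. If $\lambda=0$, multiply $\tau$ by $1+\theta$. Otherwise multiply both $\tau$ and $\lambda$ by $1-\theta$, and then set $\lambda\leftarrow0$ if $\lambda\le1/(16R)$.

**Return** $X$.

---

The choice $w=0$ is always allowed, and $X(w)\succeq(1-\gamma)X$. Hence every iterate is feasible and positive definite, although (3) has no semidefinite constraint. Any factor $B$ with $BB^\top=X$ can replace $X^{1/2}$, and a Cholesky factor can be maintained in $O(d^2)$ operations per sample.

Batches of size $\Omega(k)$ cannot be avoided in steps of this form. Suppose that (1) contains $k$ independent equalities $\mathcal A(X)=b\ne0$, and that $s<k$. A nonzero quadratic form vanishes with probability zero, so $b$ and the vectors $\mathcal A(x_ix_i^\top)$ are almost surely linearly independent. Then $X$ is the only feasible combination of $X$ and the $x_ix_i^\top$.

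The exponent $5/2$ has a geometric meaning. In the metric of $-\log\det X$, a sample contributes signal of order 1 in each direction and noise of total size $d$. Moving a unit distance therefore takes $d^2$ samples, and the solution can be at distance $\sqrt d\log(1/\epsilon)$.

## 3 Applications

We specialize the results of Section 4 to linear SDPs and to the three tasks studied in [14]. These are consequences of the theorems, and we report no experiments. Batch sizes omit an additive logarithmic term.

### 3.1 Linear SDPs

Subproblem (3) is a linear program with $O(k)$ variables, whose columns are drawn from a distribution determined by the iterate alone. For the Max-Cut relaxation, $k=O(d)$ and $R=d$, so $O(d^{3/2}\log(d/\epsilon))$ such programs suffice. The variant in Theorem 3 uses $\tilde O(d^2)$ samples in total. Up to logarithms, that many are needed for the sampled cone even to have an interior.

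### 3.2 Metric Learning and Sparse PCA

Both problems are nonsmooth and constrained. Metric learning with $N$ dissimilar pairs has type $(\min\{N+1,d(d+1)/2\},0)$. Sparse PCA has type $(d(d+1)/2,0)$ with $R=d$, and is solved by $O(\sqrt d\log(d/\epsilon))$ linear programs. Solutions of rank one cause no difficulty.

### 3.3 Maximum Variance Unfolding

After restriction to the orthogonal complement of the all-ones vector, this problem has a convex quadratic objective and no constraints. With $N$ neighbor pairs it has type $(N+1,0)$, which gives linear convergence from batches of size $O(N)$. It also has type $(1,\Lambda)$, which gives an $O(1/t)$ rate from batches of logarithmic size.

## 4 Analysis

Below, $c$ and $C$ are positive absolute constants that may change from line to line. We write $P$ for expectation over $z\sim\mathcal N(0,I)$, and $P_s$ for the average over $z_1,\dots,z_s$. We use the following standard facts [5, 11].

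- *Symmetrization and contraction.* If $\psi$ is 1-Lipschitz and $B$ ranges over part of the unit ball of an $n$-dimensional space of symmetric matrices, then for either sign
$$\mathbb E\sup_B\ \pm(P_s-P)\,\psi(\langle B,zz^\top-I\rangle)\le2\sqrt{2n/s}.\tag{4}$$
- *Bounded differences.* A function of $s$ independent variables, each affecting it by at most $h$, exceeds its mean by $u$ with probability at most $e^{-2u^2/(sh^2)}$.
- *Gaussian isoperimetry.* A standard Gaussian vector lies within distance $u$ of a given set of measure at least $1/2$ with probability at least $1-e^{-u^2/2}$.
- *Bernstein's inequality.* If $P|h|^p\le v^2(Cp)^p$ for all integers $p\ge2$, then $|(P_s-P)h|\le C'(v\sqrt{u/s}+u/s)$ with probability at least $1-2e^{-u}$.
- *Hypercontractivity.* A polynomial $q(z)$ of degree at most two has $\|q\|_{L^p}\le(p-1)\|q\|_{L^2}$ for $p\ge2$, and hence has exponential tails.

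We also use the divergence $D(Y,X)=\operatorname{tr}(X^{-1}Y)-d-\log\det(X^{-1}Y)\ge0$.

**Theorem 1** (Convergence of Batched Conic Pursuit). *Let (1) have type $(m,\Lambda)$, let $\epsilon,\delta\in(0,1/2]$, and put*

$$T=C\Big(\sqrt d+\frac{d^{5/2}}s\Big)\log\frac R\epsilon+C\Lambda d^{3/2}\Big(\frac1\epsilon+\log R\Big).$$

*If $s\ge C(m+\log(T/\delta))$, then with probability at least $1-\delta$, Algorithm 1 stops within $T$ iterations and returns a feasible $X$ with $f(X)-f(X^*)\le\epsilon$.*

*Proof.* **Step 1: the set of available steps.** Let $\mathcal Z$ be the set of matrices $U(w)=\frac1s\sum_iw_i(z_iz_i^\top-I)$ with $w\in[0,1]^s$. Fix $X\succ0$ and a subspace $\mathcal L$ of dimension at most $m+2$. We claim that with probability at least $1-3e^{-cs}$:

- (a) the orthogonal projection of $\mathcal Z$ onto $\mathcal L$ contains the ball of radius $1/10$ about the origin;
- (b) every $U\in\mathcal Z$ has $\|U\|_F^2\le C(1+d^2/s)$;
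- (c) $P_s[z^\top Xz]\le3\operatorname{tr}X$.

For (a), let $\|B\|_F=1$ and $q=\langle B,zz^\top-I\rangle$. Then $Pq=0$, $Pq^2=2$ and $Pq^4=12+48\operatorname{tr}B^4\le60$. Hölder's inequality gives $Pq_+=\frac12P|q|\ge\frac12\sqrt{8/60}$. Put $\psi(u)=\min(u_+,8)$. Since $(u-8)_+\le u^2/32$, we have $P\psi(q)\ge0.12$. By (4), bounded differences and $s\ge Cm$, with probability at least $1-e^{-cs}$ every unit $B\in\mathcal L$ has $P_sq_+\ge P_s\psi(q)\ge0.1$. Now $P_sq_+$ is the support function of $\mathcal Z$ at $B$, so (a) follows.

For (b), let $H=[z_1,\dots,z_s]$ and $h(H)=\max_{U\in\mathcal Z}\|U\|_F=\max_{\|B\|_F=1}P_sq_+$. By (4), $\mathbb Eh\le1+3d/\sqrt s$. Also $\mathbb E\|H\|\le\sqrt d+\sqrt s$. The set on which $h$ and $\|H\|$ are both at most four times these bounds has measure at least $1/2$. With probability at least $1-e^{-s/2}$, some $H_0$ in this set has $\|H-H_0\|_F\le\sqrt s$. For every diagonal $W$ with entries in $[0,1]$,

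$$\|HWH^\top-H_0WH_0^\top\|_F\le(2\|H_0\|+\sqrt s)\sqrt s\le8\sqrt{ds}+9s.$$

Hence $h(H)\le13+20d/\sqrt s$.

For (c), Jensen's inequality gives $P\exp\big(z^\top Xz/(4\operatorname{tr}X)\big)\le\sqrt2$. The failure probability is therefore at most $2^{s/2}e^{-3s/4}$.

**Step 2: a potential.** Let $K$ be the set of feasible matrices with trace at most $R$. Put $\phi=\tau f+\lambda\operatorname{tr}$ and $\Psi=\phi-\log\det$. Let $\bar X\succ0$ minimize $\Psi$ on $K$, and write $\Delta(Y)=\Psi(Y)-\Psi(\bar X)$. Convexity of $\phi$ and optimality of $\bar X$ along the segment to $Y\in K$ give

$$\phi(Y)-\phi(\bar X)\ge\operatorname{tr}(\bar X^{-1}Y)-d,\qquad\text{and so}\qquad\Delta(Y)\ge D(Y,\bar X).\tag{5}$$

Suppose that $\Delta(X)\le1/8$. The eigenvalues $b_i$ of $X^{-1}\bar X$ satisfy $\sum_i(1/b_i-1+\log b_i)\le1/8$. This confines them to $[1/2,2]$, where each summand is at least $(b_i-1)^2/8$. Moreover $\phi(I)-\phi(Y)\le\tau+d$ on $K$, so (5) with $Y=I$ gives $\operatorname{tr}\bar X^{-1}\le2d+\tau$. Therefore

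$$\|X^{-1/2}\bar XX^{-1/2}-I\|_F\le1,\qquad\operatorname{tr}X^{-1}\le4d+2\tau.\tag{6}$$

If in addition $\lambda=0$, then $\tau(f(X)-f(\bar X))\le1/8+d\log2$. Using (5) with $Y=X^*$, we obtain

$$f(X)-f(X^*)\le2d/\tau.\tag{7}$$

Next, multiply $\phi$ by $1+\eta$, where $|\eta|\sqrt d\le1/4$. We claim that $\Delta(X)$ grows by at most $|\eta|\sqrt d$. Every real $y$ satisfies $|y|\le\sqrt{2\omega}+\omega$, where $\omega=e^y-1-y$. With (5) and Cauchy–Schwarz, this gives

$$|\log\det(\bar X^{-1}Y)|\le\sqrt{2d\Delta(Y)}+\Delta(Y).$$

The new potential is $(1+\eta)\Psi+\eta\log\det$. Its value at $X$ exceeds its value at a positive definite $Y\in K$ by at most

$$\Big[\Delta(X)+|\eta|\Big(\tfrac14+\tfrac{\sqrt d}2\Big)\Big]+\Big[|\eta|\sqrt{2d\Delta(Y)}-\tfrac12\Delta(Y)\Big].$$

The second bracket is at most $\eta^2d\le|\eta|\sqrt d/4$, which proves the claim.

**Step 3: one iteration.** Assume that $\Delta(X)\le1/8$ and that (a)–(c) hold for

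$$\mathcal L=X^{1/2}\mathcal L_XX^{1/2}+\operatorname{span}\{X,I\}.$$

Up to an additive constant, the objective of (3) is $M(X(w))$, where

$$M(Y)=\phi(Y)-\phi(X)-\operatorname{tr}(X^{-1}Y)+d.$$

This function is convex, with $M(X)=0$, $M(\bar X)\le-\Delta(X)$ and $M(I)\le\tau+2d$. Put $\vartheta=16\Lambda\gamma^2$ and form the convex combination

$$W=\Big(1-\frac\gamma{20}-\vartheta\Big)X+\frac\gamma{20}\bar X+\vartheta I.$$

By (6), for small $c_0$,

$$\gamma^{-1}\|X^{-1/2}WX^{-1/2}-I\|_F\le\tfrac1{20}+16\Lambda\gamma(5d+2\tau)\le\tfrac1{10}.$$

Since $X(w)=X^{1/2}(I+\gamma U(w))X^{1/2}$, property (a) provides $w\in[0,1]^s$ such that $X(w)-W$ is orthogonal to $\mathcal L_X$, to $I$ and to $X^{-1}$. By (c), $\|X(w)-X\|_*\le4\gamma R$. Condition (2) and convexity now give

$$f(X(w))\le f(W)+\vartheta,\qquad g_j(X(w))\le\vartheta g_j(I)+\vartheta|g_j(I)|=0.$$

Also $\operatorname{tr}X(w)=\operatorname{tr}W\le R$. Thus $w$ is feasible for (3), and

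$$M(X(\hat w))\le M(W)+\tau\vartheta\le-\frac\gamma{20}\Delta(X)+2\vartheta(d+\tau).$$

The eigenvalues of $\gamma U(\hat w)$ are at least $-1/2$, and $\log(1+u)\ge u-u^2$ in that range. By (b),

$$\Delta(X(\hat w))\le\Delta(X)+M(X(\hat w))+\gamma^2\|U(\hat w)\|_F^2\le\Big(1-\frac\gamma{20}\Big)\Delta(X)+Cc_0\gamma.$$

Fix $c_0$ so that also $(C+1)c_0\le1/320$. The last bound is then at most $1/8$, so rescaling $(\tau,\lambda)$ adds at most $\theta\sqrt d=c_0\gamma$. Altogether,

$$\Delta_{\rm new}\le\Big(1-\frac\gamma{20}\Big)\Delta+\frac\gamma{20}\cdot\frac1{16}.\tag{8}$$

**Step 4: all iterations.** The matrix $I$ minimizes $\operatorname{tr}-\log\det$, so initially $\Delta\le\tau=1/16$. By (8), this bound persists while $\lambda>0$. Setting $\lambda$ to zero adds at most $\lambda R\le1/16$. From then on (8) keeps $\Delta\le1/8$, and (7) gives the stated accuracy.

The schedule is deterministic. While $\tau\le d$, changing $\tau$ by a factor of two takes $O(\sqrt d(1+d^2/s+\Lambda d))$ iterations. There are $O(\log R)$ such changes, as $\tau$ falls to order $1/R$ and then rises to $d$. Raising $\tau$ from $2^id$ to $2^{i+1}d$ takes $O(\sqrt d(1+d^2/s+2^i\Lambda d))$ iterations. Summing over $2^i\le2/\epsilon$ gives the bound $T$. A union bound over the events of Step 1 completes the proof. □

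Every convex problem has a type with $\Lambda=0$ and $m\le d^2$. So $O(d^{5/2}\log(R/\epsilon))$ samples suffice for all of them, provided that $\log(T/\delta)=O(d^2)$. The constraint set enters this bound only through $\log R$.

We next show that no other use of the samples does better. Call a method *self-sampling* if it draws each $x_t$ from $\mathcal N(0,\Sigma_t)$, where $\Sigma_t$ is a feasible matrix in the cone generated by $I,x_1x_1^\top,\dots,x_{t-1}x_{t-1}^\top$, and if it returns a feasible matrix in the final cone. Its choices may use full knowledge of the problem, extra randomness and unlimited computation. The class contains Algorithm 1, the default scheme of [14] started at $I$, and methods that reoptimize over all past samples.

**Theorem 2** (Optimality of the sample count). *For every sufficiently large $d$ there is a linear SDP, normalized as above with $R=d$, with the following property. For every $\epsilon\in(0,1/2]$, a self-sampling method that draws at most $c\,d^{5/2}\log(1/\epsilon)$ samples has error at least $\epsilon$ with probability at least $0.9$.*

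*Proof.* Let $b=\lfloor d/4\rfloor\ge80$ and $\Sigma(r)=\operatorname{diag}(I_{d-b},rI_b)$. The problem is to minimize $X_{dd}$ over the segment $\{\Sigma(r):0\le r\le1\}$. We will show that the method cannot pass a value of $r$ without drawing about $d^2$ samples near it.

**Step 1: a random system of inequalities.** Define the nondecreasing function $\nu(t)=(1+t_+)^2/(1+t_-)^4$, where $t_\pm=\max(\pm t,0)$. Let $t_1,\dots,t_N$ be fixed reals with $\sum_i\nu(t_i)\le c_1b^2$, and let $p_i,q_i$ be independent standard Gaussian vectors in $\mathbb R^b$. We claim that for a small absolute constant $c_1$, with probability at least $0.99$ some matrix $Y$ satisfies

$$p_i^\top Yq_i\ge t_i\quad\text{for all }i.\tag{9}$$

Let $A$ be the largest integer with $2^{-A}b\ge40$. Choose disjoint blocks of coordinates of sizes $b_a=\lfloor2^{-a}b\rfloor$ for $a=1,\dots,A$. Let $Z_i^a$ be the $a$-th diagonal block of $p_iq_i^\top$. We build a block diagonal $Y$ in stages, tracking scores and deficits

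$$S_i^a=\sum_{a'\le a}\langle Y_{a'},Z_i^{a'}\rangle,\qquad e_i^a=(t_i+2^{-a}-S_i^{a-1})_+.$$

Let $\mathcal E_a$ be the event that $\|e^{a'}\|_2\le16^{-a'}b$ for all $a'\le a$. This event and $e^a$ depend only on blocks before the $a$-th. On $\mathcal E_a$ put

$$Y_a=\sum_j\frac{e_j^aZ_j^a}{\|Z_j^a\|_F^2},\qquad N_i^a=\langle Y_a,Z_i^a\rangle-e_i^a=\sum_{j\ne i}e_j^a\frac{\langle Z_j^a,Z_i^a\rangle}{\|Z_j^a\|_F^2}.$$

Off $\mathcal E_a$, set both to zero.

Given $Z_j^a$, the last fraction is a product of two independent standard Gaussians divided by $\|Z_j^a\|_F$. Its $L^8$ norm is therefore at most $C/b_a$. The joint law of the terms is invariant under sign changes. Khintchine's and Minkowski's inequalities, applied conditionally on the earlier blocks, give

$$\|N_i^a\|_{L^8}\le C16^{-a}b/b_a\le C8^{-a}.$$

In particular, $V_i=\sum_a|N_i^a|$ has $\|V_i\|_{L^8}\le C$.

On $\mathcal E_a$ we have both $S_i^a\ge t_i+2^{-a}+N_i^a$ and $S_i^a\ge-V_i$. The first bound gives $e_i^{a+1}\le(|N_i^a|-2^{-a-1})_+$. The second shows that $e_i^{a+1}=0$ unless $1+(t_i)_-\le2+V_i$. Hence, on $\mathcal E_a$,

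$$(e_i^{a+1})^2\le4^{a+1}(N_i^a)^4(2+V_i)^4\,\nu(t_i).$$

By Cauchy–Schwarz,

$$\mathbb E\big[\|e^{a+1}\|_2^2\,1_{\mathcal E_a}\big]\le Cc_1b^2\,2^{-10a}.$$

Since $(e_i^1)^2\le\nu(t_i)$, the event $\mathcal E_1$ holds when $c_1\le2^{-8}$. Markov's inequality gives $\Pr(\mathcal E_a\setminus\mathcal E_{a+1})\le Cc_14^{-a}$. If $\mathcal E_A$ holds and (9) fails, then some $e_i^{A+1}$ exceeds $2^{-A-1}$. This has probability at most $Cc_1b^22^{-8A}\le Cc_1$. The total failure probability is $O(c_1)$, proving the claim.

**Step 2: levels.** Put $r_l=e^{-l/\sqrt b}$ and $J=\lfloor\sqrt b\log(1/\epsilon)\rfloor$, so that $r_J\ge\epsilon$. The *level* of $r$ is the least $l\ge1$ with $r\ge r_l$, and $r=0$ has level $\infty$.

Prepare an independent infinite stack of standard Gaussian vectors for each level. When the method samples with covariance $\Sigma(r)$, give it $\Sigma(r)^{1/2}z$, where $z$ is the next unused vector at the level of $r$. This does not change the law of the run.

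Let $p,q,u$ be the first three blocks of $b$ coordinates of $z$, and let $v$ be its last $b$ coordinates. For $j\ge1$ define

$$t_j(z)=\big(|u|^2-e^{(j-1)/\sqrt b}|v|^2\big)/\sqrt b.$$

Then $t_j\le\xi-(j-1)\zeta$, where $\xi=(|u|^2-|v|^2)/\sqrt b$ and $\zeta=|v|^2/b$. For $y\ge0$ we have $\nu(\xi-y)\le(1+|\xi|)^6(1+y)^{-4}$. Also $1+(j-1)\zeta\ge j\min(1,\zeta)$. The moments $\mathbb E|\xi|^{12}$ and $\mathbb E\zeta^{-8}$ are bounded, so

$$\mathbb E\,\nu(t_j(z))\le Cj^{-4}.\tag{10}$$

Let $Q=c_2b^2$. We distinguish two properties of a level $l\le J$.

- It is *blocked* if a single matrix $Y$ satisfies $p^\top Yq\ge t_j(z)$ for all $j\le l$ and all $z$ among the first $\lfloor Qj\rfloor$ vectors of stack $l+1-j$.
- It is *sparse* if, for all $j\le l$, the run uses at most $Qj$ vectors of stack $l+1-j$.

By (10), the sum of $\nu(t_j(z))$ over the vectors in the first definition has mean at most $CQ$. For small $c_2$, it is at most $c_1b^2$ with probability at least $0.99$. Conditioning on all the $u$ and $v$ and applying Step 1, we see that each level is blocked with probability at least $0.98$. So with probability at least $0.9$, at most $J/5$ levels are unblocked.

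A stack from which $n'$ vectors are used prevents at most $n'/Q$ levels from being sparse. If the method draws at most $QJ/2$ samples, at least $J/2$ levels are therefore sparse. Some level $l$ is then both blocked and sparse.

**Step 3: separation.** Take the matrix $Y$ for this level. Indexing the blocks of $X$ in the same way, define

$$h(X)=\frac{\operatorname{tr}X_{vv}/r_l-\operatorname{tr}X_{uu}}{\sqrt b}+\langle Y,X_{pq}\rangle.$$

Then $h(\Sigma(r))=\sqrt b\,(r/r_l-1)$, and in particular $h(I)\ge0$. Every sample drawn at a level $l+1-j\le l$ has $h(xx^\top)\ge p^\top Yq-t_j(z)\ge0$.

As long as $h\ge0$ on the current cone, every feasible matrix in that cone has $r\ge r_l$. The next sample is then drawn at a level at most $l$, and so $h\ge0$ on the next cone. By induction, the output has $r\ge r_l\ge\epsilon$. Finally, $QJ/2\ge c\,d^{5/2}\log(1/\epsilon)$. □

For $R=d$ and $\epsilon\le1/d$, the bounds of Theorems 1 and 2 agree up to a constant. The hard instance has about $d^2/2$ constraints, and with few constraints one can do better. Consider the standard form

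$$\min_{X\succeq0}\ \langle A_0,X\rangle\quad\text{s.t.}\quad\langle A_j,X\rangle=\langle A_j,I\rangle,\qquad j=1,\dots,k,\tag{11}$$

with $k\ge1$, normalized as before. *Greedy reweighting* starts at $I$. In each round it draws $x_1,\dots,x_s\sim\mathcal N(0,X)$. It then moves to the feasible matrix $\frac1s\sum_iw_ix_ix_i^\top$ of least objective value, over the weights with

$$w\in[\tfrac12,2]^s,\qquad\frac1s\sum_iw_i=1,\qquad\frac1s\sum_iw_i\log w_i\le\rho^2.$$

It stays put if there is no such matrix. This method has no reward term and no schedule.

**Theorem 3** (Greedy reweighting with few constraints). *Let $\epsilon,\delta\in(0,1/2]$, $L=\log(2/\epsilon)$, $\ell=\log(s/\delta)$, $\rho=c/\ell$ and $T=\lceil C_1\ell\sqrt{(R+dL)L}\rceil$, where $c$ is a small and $C_1$ a large absolute constant. Suppose that $s\ge C_1\ell^2T(T+d+k)$. Then with probability at least $1-\delta$, greedy reweighting is monotone on (11) for $T$ rounds and ends with error at most $\epsilon$. For $R=O(d)$ this takes $\tilde O(\sqrt d)$ rounds and $\tilde O(d^2+kd)$ samples.*

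*Proof.* Let $Y=(1-\epsilon/2)X^*+(\epsilon/2)I$. Fix a round with iterate $X$ and next iterate $X^+$. Write $\tilde Y=X^{-1/2}YX^{-1/2}$, and define $\tilde X^+$ likewise.

Let $\sigma E_1$, with $\|E_1\|_F=1$, be the component of $X^{1/2}A_0X^{1/2}$ orthogonal to the span of the $X^{1/2}A_jX^{1/2}$, $j\ge1$. We may assume that $\sigma>0$, since otherwise the objective is constant on the feasible set. Let $E_2,E_3,\dots$ be an orthonormal basis of that span, and set

$$a(z)=\big(1,\langle E_1,zz^\top-I\rangle,\langle E_2,zz^\top-I\rangle,\dots\big),\qquad y(t)=(1,-t,0,\dots,0).$$

Weights of mean one are feasible and lower the objective by $\sigma t$ exactly when $P_s[wa]=y(t)$.

**Step 1: tilted Gaussians.** For $\beta=(\beta_0,\beta_1,\dots)$ with $|\beta|\le100\rho$, let $w_\beta(z)$ be $e^{\beta^\top a(z)}$ clipped to $[1/2,2]$. Put $H_\beta=I-2\sum_{j\ge1}\beta_jE_j$. Without clipping, the weighted Gaussian measure is a multiple of $\mathcal N(0,H_\beta^{-1})$.

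By hypercontractivity and the choice of $\rho$, clipping has probability $O(s^{-20})$, and $Pe^{4\beta^\top a}\le C$. Hölder's inequality then gives, in operator norm,

$$P[w_\beta zz^\top]=(Pw_\beta)H_\beta^{-1}+O(s^{-5}).\tag{12}$$

The map $\mu(\beta)=P[w_\beta a]$ is the gradient of a convex function. Since $P[aa^\top]=\operatorname{diag}(1,2,\dots,2)$, its derivative lies between $I/3$ and $4I$. Also $\mu(0)=y(0)$. For $0\le t\le20\rho$, the field $\mu-y(t)$ points outward on the sphere $|\beta|=100\rho$, so it has a zero $\beta^*(t)$. This zero is 3-Lipschitz in $t$, and strong monotonicity gives

$$t/4\le|\beta^*(t)|\le3t,\qquad-\beta_1^*(t)\ge t/48.\tag{13}$$

**Step 2: sampling errors.** Let $q_\beta$ be polynomials of degree at most two, with $\|q_\beta\|_{L^2}\le C$ and $\|q_\beta-q_{\beta'}\|_{L^2}\le C|\beta-\beta'|$. Put $h_\beta=w_\beta q_\beta$. The weights are bounded, and $\|w_\beta-w_{\beta'}\|_{L^4}\le C|\beta-\beta'|$. Hypercontractivity therefore yields

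$$P|h_\beta|^p\le(Cp)^p,\qquad P|h_\beta-h_{\beta'}|^p\le|\beta-\beta'|^2(Cp)^p.$$

We apply Bernstein's inequality on nets of mesh $s^{-3}$. On the event $\max_i|z_i|^2\le s$, which fails with probability at most $se^{-cs}$, all the functions involved are $O(s^2)$-Lipschitz in their parameters. Nets for $\beta$ and for a unit test vector give, uniformly in $\beta$,

$$|(P_s-P)[w_\beta a]|\le\eta:=C\sqrt{k\ell/s},\qquad\|(P_s-P)[w_\beta zz^\top]\|\le C\sqrt{(d+k)\ell/s}.\tag{14}$$

A sharper bound holds near the curve $\beta^*$. For a fixed family $q_\beta$, use Bernstein's inequality with $u=C\ell$ on a net of the curve, and with $u=Ck\ell$ for increments away from it. For all $\beta$ within $4\eta$ of the curve, this gives

$$|(P_s-P)h_\beta|\le C\xi,\qquad\xi:=\sqrt{\ell/s}+(d+k)\ell/s.\tag{15}$$

We use three families: $1$, $\ z^\top H_\beta z/d$, and $z^\top H_\beta\tilde YH_\beta z/\operatorname{tr}\tilde Y$. All these bounds hold together with probability at least $1-\delta/T$. The assumption on $s$ ensures that $\xi\le1/T$ and $\eta\le\rho/2000$.

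**Step 3: the chosen weights.** By (14), the gradient field $P_s[w_\beta a]-y(t)$ points outward on the sphere of radius $4\eta$ about $\beta^*(t)$. It therefore has a zero $\hat\beta(t)$ inside that sphere.

Let $\mathcal H(t)$ be the least value of $P_s[w\log w-w+1]$ over $w\in[1/2,2]^s$ with $P_s[wa]=y(t)$. The clipped exponential of $u$ minimizes $w\log w-w-uw$ on $[1/2,2]$. Hence $w_{\hat\beta(t)}$ is the unique minimizer, and $-\hat\beta_1(t)$ is a subgradient of the convex function $\mathcal H\ge0$ at $t$.

Comparing Lagrangian values with $w=1$ gives $\mathcal H(t)\le(3t+4\eta)(t+\eta)$, so $\mathcal H(\rho/2)<\rho^2$. The subgradient at $10\rho$ and (13) give $\mathcal H(20\rho)>\rho^2$. The method therefore selects some $\hat t\in[\rho/2,20\rho]$ with $\mathcal H(\hat t)=\rho^2$. Its weights are $w_\beta$ for $\beta=\hat\beta(\hat t)$, and $-\beta_1\ge\rho/400$.

**Step 4: progress.** Let $H=H_\beta$ and $N=\tilde X^+-H^{-1}$. Since $P_sw_\beta=1$, equations (12), (14) and (15) give

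$$\|N\|^2\le C\xi,\qquad|\langle H,N\rangle|\le C\xi d,\qquad|\langle H\tilde YH,N\rangle|\le C\xi\operatorname{tr}\tilde Y.$$

In particular $X^+\succ0$, and $(\tilde X^+)^{-1}=H-HNH+O(\xi)$ in operator norm. Using $\log\det\tilde X^+\le\operatorname{tr}\tilde X^+-d$, we obtain

$$D(Y,X^+)-D(Y,X)\le\langle(\tilde X^+)^{-1}-I,\tilde Y-\tilde X^+\rangle\le\langle H-I,\tilde Y-\tilde X^+\rangle+C\xi(\operatorname{tr}\tilde Y+d).$$

Let $X_n$ be the iterate after $n$ rounds and $G_n=\langle A_0,X_n-Y\rangle$. These values decrease. Suppose that $G_T>\epsilon/2$, and put $u_n=G_{n+1}/(G_n-G_{n+1})>0$. Take $X=X_n$ above. Both $Y$ and $X_{n+1}$ are feasible, and $G_n-G_{n+1}=\sigma\hat t$, so

$$\langle H-I,\tilde Y-\tilde X^+\rangle=2\beta_1G_{n+1}/\sigma\le-c\rho^2u_n.$$

Also $\operatorname{tr}\tilde Y\le2D(Y,X)+2d$. Thus $\Phi_n=D(Y,X_n)+d$ satisfies

$$0\le\Phi_{n+1}\le(1+C/T)\Phi_n-c\rho^2u_n,\qquad\Phi_0\le R+dL.$$

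It follows that $\sum_nu_n\le C(R+dL)/\rho^2$. By Jensen's inequality,

$$L>\log\frac{G_0}{G_T}=\sum_n\log\Big(1+\frac1{u_n}\Big)\ge T\log\Big(1+\frac{c\rho^2T}{R+dL}\Big).$$

This is false for large $C_1$. Hence $G_T\le\epsilon/2$, and $\langle A_0,Y-X^*\rangle\le\epsilon/2$ completes the proof. □

We finally return to the original algorithm. It samples one vector from $\mathcal N(0,(1-\kappa)X_t+\kappa I)$, for a fixed $\kappa\in(0,1)$, and minimizes $f$ exactly over the resulting two-dimensional cone.

**Theorem 4** (Slow convergence of the original scheme). *Let $u$ be a unit vector and $f(X)=\frac12\|X+I-2uu^\top\|_F^2$, with $k=0$ and $X_0=I/d$. For every $t\ge1$, the iterates of Random Conic Pursuit satisfy*

$$\mathbb Ef(X_t)-f(X^*)\ge\frac\kappa{36}\,(2t)^{-2/(d-1)}.$$

*Proof.* Put $\Pi=I-uu^\top$ and $n=d-1$. The optimum is $X^*=uu^\top$, and

$$f(X)-f(X^*)=\tfrac12\|X-X^*\|_F^2+\operatorname{tr}(\Pi X).$$

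This quantity starts below $3/2$ and never increases. Every sampling covariance therefore lies between $\kappa I$ and $3I$.

Given the past and $u^\top x$, the vector $\Pi x$ is Gaussian in $n$ dimensions, with density at most $(2\pi\kappa)^{-n/2}$. A ball of radius $r$ has volume at most $(2\pi er^2/n)^{n/2}$, and $\mathbb E|u^\top x|^n\le(3n)^{n/2}$. Hence

$$\Pr\big(|\Pi x|^2\le\eta(u^\top x)^2\big)\le(9\eta/\kappa)^{n/2}.$$

Take $\eta=\frac\kappa9(2t)^{-2/n}$. With probability at least $1/2$, the inequality $\operatorname{tr}(\Pi X)\ge\eta\,u^\top Xu$ holds for $X_0$ and for all $t$ sampled matrices, and so for $X_t$. The error is then at least $\min_a\{\frac12(1-a)^2+\eta a\}\ge\eta/2$. □

Expected error $\kappa/100$ thus requires at least $\frac12e^{(d-1)/2}$ iterations. The example meets the hypotheses of Theorem 1 of [14], so that theorem does not hold as stated for $d\ge4$. Its proof reweights by the density of $\mathcal N(0,X^*)$, which does not exist when $X^*$ is singular.

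## 5 Related Work

The idea of sampling from the iterate, and the suggestion that higher rank might prevent trapping, are due to Kleiner, Rahimi and Jordan [14]. We know of no earlier bound polynomial in $d$ for such a method, and of no earlier lower bound for the class.

A fixed polyhedral approximation of the PSD cone needs superpolynomial size [7], which motivates adaptive ones. Ahmadi and Hall [3] repeatedly rescale the cone of diagonally dominant matrices, and Roig-Solvas and Sznaier [20] add centering steps to obtain global convergence. These cones have order $d^2$ generators, whereas a step of Algorithm 1 on a linear SDP uses roughly $k$. Column generation [2] and conditional gradient methods [10] add few generators at a time, but find them by solving a pricing problem, typically an eigenvalue problem. Garber's randomized variant [8] converges linearly on the unit-trace spectrahedron under quadratic growth and strict complementarity. Theorem 1 needs neither condition. Sampling $n$ columns once gives error bounds of order $1/\sqrt n$ [4].

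The reward in (3) is the linearization of $\log\det$, and the schedule is the two-phase path following of Nesterov and Nemirovskii [17]. The distance interpretation in Section 2 follows Nesterov and Todd [18]. Property (a) is proved by Mendelson's small-ball method [15], and Hayakawa, Oberhauser and Lyons [9] used hypercontractivity to place a mean inside a random convex hull. The staged solution of (9) adapts Kim and Roche's construction for the perceptron [13]. Interior point methods that work directly with the constraint matrices have lower arithmetic cost than ours [12, 22].

Greedy reweighting resembles the cross-entropy method [21] and relative entropy policy search [19]. With infinitely many samples and no clipping, it becomes a Bregman proximal method, and Step 4 of its proof perturbs the analysis of Chen and Teboulle [6]. Abernethy and Hazan [1] relate exponential tilting to the central path. The shape of the search region matters, since greedy descent over Dikin ellipsoids can converge to a suboptimal point of an SDP [16].

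## 6 Conclusion

Gaussian samples drawn from the current iterate suffice to solve general convex SDPs to high accuracy. In the worst case, the number needed per digit is of order exactly $d^{5/2}$. For linear SDPs with at most $d$ equality constraints and $R=O(d)$, nearly $d^2$ samples suffice. The optimal count for each intermediate number of constraints remains open. Our lower bound also does not cover covariances built from gradients or dual variables.
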